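# Asymptotically Optimal Sub-Sampling with Growing Evaluation Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sub-Sampling (SS) algorithm for hyperparameter optimization multiplies the budget of an evaluation by a constant in every round, but its regret guarantee assumes identically distributed observations. In this paper, we ask what replaces the Lai–Robbins bound when an evaluation in round $r$ averages $b_r$ samples. For every nondecreasing schedule, one explicit recursion bounds the optimal regret from both sides, and a sub-sampling rule attains the upper bound without knowing the exponential family. For the geometric schedule of SS, the optimal regret after $N$ rounds is $\frac12\sum_k\Delta_k\log^*N+O(1)$, where $\Delta_k$ are the gaps and $\log^*$ is the iterated logarithm. We further study evaluations that report only their average. Not knowing the family then costs nothing if $b_r/\log r$ tends to zero or increases to infinity. If $b_r\sim c\log r$, no policy stays within a fixed factor of the optimum on all instances.

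## 1 Introduction

Evaluating a configuration is the expensive step of hyperparameter optimization (HPO). Multi-fidelity methods therefore begin with cheap, noisy evaluations and raise the budget as the search proceeds (Jamieson and Talwalkar, 2016; Li et al., 2018). Huang et al. (2020) argued that such methods should be judged by cumulative regret. They proposed SS, which spends a budget $\eta^rb$ on each evaluation in round $r$, and showed that it attains the bound of Lai and Robbins (1985) in one-parameter exponential families.

That analysis treats the observations of a configuration as identically distributed. In the same paper's simulations, an evaluation with budget $b$ returns the mean of $b$ samples, so later observations are far more accurate than earlier ones. The Lai–Robbins bound does not apply to this experiment. What is the optimal regret when the budget grows, and can it still be attained without knowing the distributions?

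In this paper we answer both questions. Table 1 gives the optimal number of evaluations of an inferior configuration whose Kullback–Leibler divergence to the best one is $D$.

| Budget $b_r$ in round $r$ | Optimal number of evaluations in $N$ rounds |
|---|---|
| $o(\log r)$ | $(1+o(1))\,D^{-1}\sum_{r\le N}1/(rb_r)$ |
| $\sim c\log r$ | $(1+o(1))\log\log N/\log(1+cD)$ |
| $\asymp(\log r)^a,\ a>1$ | $\log\log\log N/\log a+O(1)$ |
| $\asymp r^a,\ a>0$ | $\log^*N+O(1)$ |
| $\asymp\eta^r,\ \eta>1$ | $\frac12\log^*N+O(1)$ |

*Table 1: Here $\log^*N$ is the number of logarithms needed to bring $N$ down to at most $1$. The first row with $b_r\equiv1$ is the Lai–Robbins bound.*

The last row is the schedule of SS, and we show that SS exceeds this rate by an unbounded factor. We give a modified rule, Budgeted Sub-Sampling (BSS), which attains every row in every natural exponential family when the individual samples are visible.

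Further, we consider evaluations that report only their average. The average is a sufficient statistic in each family, so one might expect nothing to change. This is correct in every row but the second. There, every policy that does not know the family loses an arbitrarily large factor on some instance. The cost of not knowing the family is thus not monotone in the growth of the budget.

## 2 Related Work

In this section we review the closest results and what they leave open.

### 2.1 Sub-Sampling

Baransi et al. (2014) introduced sub-sample comparisons. Chan (2020) proved that comparing a challenger with all windows of the leader's history is optimal in an unspecified one-parameter exponential family, and SS uses this comparison. Baudry et al. (2020, 2021) obtained the same guarantee with other sub-samples. Ramdas (2026) characterized the classes of distributions on which one policy attains the classical lower bound everywhere. These optimality results all concern observations of fixed accuracy. BSS keeps Chan's leader and challenger structure, and our analysis reuses his likelihood-ratio step.

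### 2.2 Bandits with Time-Varying Noise

Regret bounds for heteroscedastic bandits are usually worst-case bounds in terms of the total variance. He and Gu (2025) proved such lower bounds for general variance sequences in contextual bandits, and observed that they fail for a fixed action set. For a fixed action set, Zhao et al. (2026) bounded the simple regret through the harmonic mean of the variances. The closest model to ours is that of Roychowdhury et al. (2025), who studied best-arm identification for Gaussian arms with decreasing variance. We know of no earlier determination of the instance-optimal cumulative regret under a growing budget.

### 2.3 Multi-Fidelity and Batched Bandits

In the multi-fidelity bandit of Kandasamy et al. (2016), the learner chooses among finitely many biased fidelities, and the regret remains logarithmic. Iterated logarithms occur in batched bandits (Jin et al., 2021), where they count batches rather than regret.

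## 3 Multi-Armed Bandit Problem with Growing Budgets

There are $K\ge2$ configurations. Configuration $k$ has i.i.d. sample losses $X^{(k)}_1,X^{(k)}_2,\dots$, independent of those of the others. Their law $F_{\theta_k}$ belongs to a nondegenerate natural exponential family, with densities
$$e^{\theta y-g(\theta)},\qquad\theta\in\Theta,$$
with respect to a base measure, where $\Theta$ is an open interval. The mean loss is $\mu_k=g'(\theta_k)$. The best configuration is unique, and we label it $1$ unless stated otherwise. Write
$$\Delta_k=\mu_k-\mu_1,\qquad\Delta=\sum_k\Delta_k,\qquad D_k=KL(F_{\theta_k},F_{\theta_1}),$$
and let $\bar X^{(k)}_{i:j}$ be the mean of samples $i,\dots,j$.

A *schedule* is a known nondecreasing sequence of positive integers $b_r$. In round $r$, a policy, possibly randomized, evaluates a nonempty set of configurations. Each evaluation uses the next $b_r$ samples of its configuration. Under *sample feedback* the policy sees these samples. Under *mean feedback* it sees only their average.

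Let $n_k(r)$ and $m_k(r)$ be the numbers of evaluations and of samples of $k$ after $r$ rounds. The cumulative regret is
$$R_N=\sum_k\Delta_k\,\mathbb E\,n_k(N).$$
A policy is *uniformly good* in a family if $R_N=o(N^\varepsilon)$ for all $\varepsilon>0$ on all instances of that family. Constants in $O(\cdot)$ may depend on everything except the round.

Our bounds use the following recursion. For $d>0$, set $L_0=0$ and
$$\tau_j=\lceil e^{L_j}\rceil,\qquad L_{j+1}=L_j+d\,b_{\tau_j},\qquad A_d(N)=\#\{j\ge0:\tau_j\le N\}.\tag{1}$$
Informally, each sample gives $d$ units of evidence against a configuration. Evidence $L$ justifies ignoring it until round $e^L$, when it is evaluated again at the budget then in force.

Since $L_{j+1}\ge L_j+d$, we have $A_d(N)\le1+d^{-1}\log N$ and $A_d(KN)=A_d(N)+O(1)$. Hence the rates are the same whether $N$ counts rounds or evaluations.

## 4 Proposed Sub-Sampling for Growing Budgets

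A *unit* is the smallest group of samples that the policy can observe. Under sample feedback it is one sample, and we set $u_r=1$. Under mean feedback it is one evaluation, and we set $u_r=b_r$. As in SS, fix a nondecreasing threshold $q_r=o(\log r)$ with $q_r/\log\log r\to\infty$.

At the start of round $r$, write $n_k=n_k(r-1)$ and $m_k=m_k(r-1)$. The leader $\zeta$ has the most evaluations, and ties go to the lowest mean $\bar X^{(k)}_{1:m_k}$. The leader's *record* consists of its first $n_\zeta$ units. The number $M$ of samples in the record satisfies
$$(r-1)/K\le n_\zeta\le M\le ru_r.$$

For a challenger $k$, put $\ell=\min(m_k,M)$. A *window* is a nonempty run of consecutive units of the record whose number of samples lies in $(\ell-u_r,\ell]$. We write $k\preccurlyeq\zeta$ if $n_k<n_\zeta$ and either

- (a) $m_k<\max(q_r,u_r)$, or
- (b) some window has mean at least $\bar X^{(k)}_{1:m_k}$.

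> **Algorithm 1: Budgeted Sub-Sampling**
>
> **Input:** $K$ configurations; schedule $(b_r)$; threshold $(q_r)$.
>
> 1. In round $1$, evaluate every configuration.
> 2. In round $r\ge2$, find the leader $\zeta$ and the set $\mathcal I'=\{k:k\preccurlyeq\zeta\}$.
> 3. Evaluate every member of $\mathcal I'$ with budget $b_r$. If $\mathcal I'$ is empty, evaluate $\zeta$.

**BSS vs SS.** When $b_r\equiv1$, the two rules agree, except that $q$ is indexed by the round. In general BSS measures windows and forced exploration in samples. It also truncates the leader's history, so that the number of windows follows the number of rounds.

These changes matter. If SS runs without a cap on the budget, it evaluates any configuration with fewer than $q_{\lfloor N/2\rfloor}$ evaluations in every round of $(N/2,N]$, once $N$ is large. Whatever the schedule, its regret is therefore at least $\Delta q_{\lfloor N/2\rfloor}$. This is of larger order than $\log\log N$, and hence than each of the last four rows of Table 1.

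## 5 Theoretical Results

In this section we show that recursion (1) governs the optimal regret. All proofs are given in the Appendix.

**Theorem 1.** *Take any schedule and any policy that is uniformly good in the family. The policy may know the family and use sample feedback. For $k\ne1$ and every $d>D_k$,*
$$\mathbb E\,n_k(N)\ge A_d(N)-O(1).$$

**Theorem 2.** *Suppose that $\kappa=\limsup_r u_r/\log r$ is finite. For $k\ne1$ and every $d>0$ with $1/d>1/D_k+\kappa$, BSS satisfies*
$$\mathbb E\,n_k(N)\le A_d(N)+O(1).$$
*Under sample feedback $\kappa=0$, so this holds for every schedule and every $d<D_k$.*

Bounded error terms are needed here because $A_d$ can grow arbitrarily slowly.

Two steps of (1) with parameter $d$ go at least as far as one step with any $d'\le2d$, so $A_d\le2A_{d'}$. For every schedule, the regret of BSS with sample feedback is therefore at most twice that of any uniformly good policy, plus a constant.

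The factor two disappears under mild regularity. Call a schedule

- *slow* if $b_r=o(\log r)$;
- *critical* if $b_r\sim c\log r$ with $0<c<\infty$;
- *fast* if $b_r\asymp h_r\log r$ for some nondecreasing $h_r\to\infty$.

**Proposition 3.** *For the schedules of Table 1, $A_D(N)$ has the values shown there. For every fast schedule, $A_d(N)\sim A_1(N)$ for all $d>0$.*

Define $R_N^*=\sum_{k\ne1}\Delta_kA_{D_k}(N)$. Letting $d\to D_k$ in the two theorems gives the following.

**Corollary 4.** *For slow, critical and fast schedules, every uniformly good policy has $R_N\ge(1-o(1))R_N^*$. BSS with sample feedback has $R_N\sim R_N^*$ in every family. For the last three rows of Table 1, both statements hold with additive error $O(1)$.*

If the family is known, $R_N^*$ is also attainable under mean feedback. The conditional law of the samples given their mean does not depend on $\theta$, so the policy can simulate them and run BSS.

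## 6 Geometric Budgets

In this section $b_r\asymp\eta^r$, as in SS. Late evaluations are now very expensive, so we also consider the regret charged per sample,
$$\widetilde R_N=\sum_k\Delta_k\,\mathbb E\,m_k(N),$$
and compare it with $B_N=\sum_{r\le N}b_r$.

Let $\Pi(x)=x$ on $[1,e]$ and $\Pi(x)=x\,\Pi(\log x)$ for $x>e$. Thus
$$\Pi(x)=x\cdot\log x\cdot\log\log x\cdots,$$
where the product continues while the factors exceed $1$. Put
$$\sigma(x)=\int_1^x\frac{dy}{\Pi(y)},\qquad\varphi(x)=\frac12\Big(\sigma(x)-\frac1{1+\sigma(x)}\Big).$$
The next policy combines sparse forced exploration (Robbins, 1952) with the random offset used in randomized doubling (Kao et al., 1996).

> **Algorithm 2: Sparse Re-evaluation**
>
> 1. Draw $U$ uniformly from $[0,1)$. Call round $r$ *full* if $r=1$ or if $(\varphi(r-1),\varphi(r)]$ meets $U+\mathbb Z$.
> 2. In a full round, evaluate every configuration.
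> 3. In any other round, evaluate the configuration with the lowest loss in the latest full round.

**Theorem 5.** *Let $b_r\asymp\eta^r$ with $\eta>1$. Every uniformly good policy satisfies*
$$R_N\ge\frac\Delta2\log^*N-O(1),\qquad\limsup_{N\to\infty}\frac{\Pi(N)\widetilde R_N}{B_N}\ge\frac\Delta2.$$
*Algorithm 2 satisfies*
$$R_N=\frac\Delta2\log^*N+O(1),\qquad\widetilde R_N\sim\frac\Delta2\cdot\frac{B_N}{\Pi(N)}.$$
*The guarantees for Algorithm 2 need no exponential family. It suffices that evaluations are independent and that, for each $\delta>0$, there is $a>0$ such that an evaluation $Y$ of $k$ with a large budget $b$ obeys*
$$P(|Y-\mu_k|>\delta)\le\exp(-b^a).\tag{2}$$

Condition (2) allows any bias that vanishes as the budget grows, such as the bias of an under-trained model. Under sample feedback it can be met for every law with a finite mean. Take $Y$ to be the median of $\lfloor\sqrt b\rfloor$ means of $\lfloor\sqrt b\rfloor$ samples, and apply the weak law and Hoeffding's inequality. With geometric budgets, knowing the parametric family thus saves only a constant in $R_N$.

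## 7 Evaluations That Report Only Their Average

SS sees one number per evaluation and does not know the family. The next theorem determines when $R_N^*$ can be attained under both restrictions.

**Theorem 6.** *Consider mean feedback.*

*(a) For every slow or fast schedule, one policy has $R_N\sim R_N^*$ on every instance of every family.*

*(b) For a critical schedule, BSS has the optimal order on every instance:*
$$\limsup_{N\to\infty}\frac{R_N}{\log\log N}\le\sum_{k\ne1}\frac{\Delta_k}{\log\big(1+\frac{cD_k}{1+cD_k}\big)}.$$

*(c) For a critical schedule and $K=2$, every policy satisfies*
$$\sup\ \limsup_{N\to\infty}\frac{R_N}{R_N^*}=\infty,$$
*where the supremum is over all families and their instances.*

The idea behind (c) is as follows. When $D_2$ is large, a nearly optimal policy discards a configuration on the strength of a few evaluations, whose budgets are much smaller than the current one. In another family, one rare large loss would explain each of those evaluations. The leader meets such losses polynomially often, so they would be obvious in its samples. A small change to the rest of the law hides them in its averages.

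## 8 Conclusions

We have extended the Lai–Robbins theory to growing budgets and given a sub-sampling rule that attains the new bound. The schedule $b_r\sim c\log r$ is a threshold in two senses. Beyond it, the divergences drop out of the leading term of the regret. Exactly at it, averages no longer suffice for adapting to the family.

The results are asymptotic, assume that the budget is not capped, and are not accompanied by experiments. Two questions remain open: whether the factor two for irregular schedules is necessary, and which instance-wise constants are attainable in the setting of Theorem 6(b).

## Appendix

We repeatedly use the Chernoff bound. For each $\delta>0$ there is $a>0$ such that
$$P(|\bar X^{(k)}_{1:m}-\mu_k|\ge\delta)\le2e^{-am}\quad\text{for all }k,m.\tag{3}$$

### Proof of Theorem 1

First we prove a deterministic lemma.

**Lemma 7.** *Fix $d>0$, a configuration $k$, and any run of any policy.*

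*(a) At most $A_d(N)$ evaluations of $k$ occur in rounds $r\le N$ with $d\,m_k(r-1)\le\log r$.*

*(b) If $d\,m_k(r-1)\ge\log r$ for all $r>T$, then $n_k(N)\ge A_d(N)-A_d(T)$ for all $N$.*

*Proof.* (a) Let $r_0<r_1<\cdots$ be the rounds of these evaluations. If $d\,m_k(r_j-1)\ge L_j$, then $r_j\ge\tau_j$, and so $d\,m_k(r_j)\ge L_{j+1}$. By induction $\tau_j\le r_j\le N$ for every $j$.

(b) Let $j=A_d(T)$, so that $\tau_j>T$. We claim that the sample count $m$ after $i$ evaluations satisfies $dm\le L_{j+i}$. This is true for $i=0$. If it holds for $i$, the next evaluation occurs in a round $r$ with $r\le T$ or $\log r\le L_{j+i}$. In both cases $r\le\tau_{j+i}$, and the claim follows for $i+1$.

For $N\ge T$ we obtain $L_{j+n_k(N)}\ge d\,m_k(N)>\log N$, that is, $j+n_k(N)\ge A_d(N)$. The case $N<T$ is trivial. $\square$

We now use the change of measure of Lai and Robbins, keeping track of the error probability. Choose $\theta'<\theta_1$ and numbers with
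$$KL(F_{\theta_k},F_{\theta'})<d_0<d_1<d_2<d.$$
Let $Q$ be the law of the run when $\theta_k$ is replaced by $\theta'$. Let $Z_m$ be the log-likelihood ratio of $F_{\theta_k}$ to $F_{\theta'}$ for the first $m$ samples of $k$. With $t=d_2^{-1}\log r$,
$$P(m_k(r)\le t)\le e^{d_1t}\,Q(m_k(r)\le t)+P\Big(\max_{m\le t}Z_m>d_1t\Big).$$

Under $Q$, configuration $k$ is the best, and $m_k(r)\le t$ forces at least $r-t$ evaluations of the others. By Markov's inequality, the first term is $O(r^{d_1/d_2-1+\varepsilon})$ for every $\varepsilon>0$.

For small $\lambda>0$ we have $1\le\mathbb Ee^{\lambda Z_1}\le e^{\lambda d_0}$. By Doob's inequality, the second term is at most $e^{-\lambda(d_1-d_0)t}$. Hence, for some $a>0$,
$$P(d_2\,m_k(r)\le\log r)=O(r^{-a}).$$

Let $T$ be the last round with $d\,m_k(r-1)<\log r$, and let $T=1$ if there is none. For large $i$, such a round in $(2^i,2^{i+1}]$ implies $d_2\,m_k(2^i)\le\log2^i$. Therefore $P(T>2^i)=O(2^{-ai})$, and
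$$\mathbb EA_d(T)\le1+d^{-1}\,\mathbb E\log T<\infty.$$
Lemma 7(b) completes the proof. $\square$

### Proof of Theorem 2

Let $\zeta_r$ be the leader in round $r$. Steps 1 and 2 show that $\sum_rP(\zeta_r\ne1)<\infty$.

**Step 1: two likely events.** Fix a large $r$ and set
$$r_0=\lfloor r/2\rfloor,\quad n_0=\Big\lfloor\frac{r_0-1}K\Big\rfloor,\quad h=\lceil\log^2r\rceil,\quad S=\Big\lfloor\frac{n_0}{3u_r}\Big\rfloor,\quad w=\Big\lfloor\frac S{2h}\Big\rfloor.$$
Let $\mathcal T$ be the set of integers $iS+j$ with $0\le i\le ru_r/S$ and $0\le j<u_r$. Since $u_r=O(\log r)$, we have $|\mathcal T|=O(\log^3r)$ and $1/w=O(r^{-1}\log^3r)$. Put $\delta=\frac13\min_{k\ne1}\Delta_k$, and define two events.

- $G$: for every $k$, each block of at least $h$ consecutive samples that starts at an index at most $ru_r$ has mean within $\delta$ of $\mu_k$.
- $H$: for all $k\ne1$, $t\in\mathcal T$ and $1\le l\le m$ with $q_{r_0}\le m<2h$, one of the $w$ adjacent blocks of length $l$ that follow sample $t$ of $k$ has mean at least $\bar X^{(1)}_{1:m}$.

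By (3), $P(G^c)=O(r^{-2})$.

For $H$, fix $(k,t,l,m)$ and let $V$ be the largest of the $w$ block means. For $x\ge\mu_k$,
$$P(\bar X^{(1)}_{1:m}>x)\le e^{-mD_k}P(\bar X^{(k)}_{1:m}>x)\le me^{-mD_k}P(\bar X^{(k)}_{1:l}>x).$$
The first inequality, used by Chan (2020), holds because the likelihood ratio decreases in the sample mean and equals $e^{-mD_k}$ at $\mu_k$. The second holds because the mean of $m$ numbers is the average of the means of their $m$ cyclic blocks of length $l$.

An independent block mean exceeds $V$ with probability at most $1/(w+1)$. Also $\rho_k:=\sup_lP(\bar X^{(k)}_{1:l}<\mu_k)<1$, since each term is below $1$ and the terms tend to $1/2$. Conditioning on $V$ gives
$$P(\bar X^{(1)}_{1:m}>V)\le\rho_k^w+\frac{2h\,e^{-D_kq_{r_0}}}{w+1}.$$
There are $O(\log^7r)$ quadruples, and $e^{-D_kq_{r_0}}$ decays faster than every power of $\log r$. Hence $P(H^c)=O(1/(r\log^2r))$.

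**Step 2: on $G\cap H$, $\zeta_r=1$.** Consider a round $s\in[r_0,r]$. Every configuration with the most evaluations has at least $n_0\ge2h$ samples, so configuration $1$ wins any tie for the lead. Challengers are evaluated only when they are strictly behind. Thus, once configuration $1$ leads, it leads through round $r$.

Suppose that $\zeta_s\ne1$, so that $n_1<n_{\zeta_s}$. We show that $1\preccurlyeq\zeta_s$. Write $m=m_1(s-1)$. If $m<\max(q_s,u_s)$, case (a) applies.

If $m\ge2h$, the longest initial run of the record with at most $\ell$ samples is a window. Its length exceeds $2h-u_r\ge h$, so $G$ gives case (b).

It remains to treat $\max(q_s,u_s)\le m<2h$. The unit sizes in the record are nondecreasing and at most $u_s$. So the record contains a run of at least $3S$ units of one size $\beta$. Say that this run begins after sample $a$. Take the first multiple $iS\ge a$, and then the first unit boundary $t\ge iS$. Then $t\in\mathcal T$, and samples $t+1,\dots,t+S$ lie in the run. With $l=\beta\lfloor m/\beta\rfloor$, all $w$ blocks in the definition of $H$ are windows. So $H$ gives case (b).

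In each such round, configuration $1$ is evaluated and $\max_kn_k$ does not change. Its deficit is less than $r_0$ at round $r_0$, so it leads by round $r$.

**Step 3: counting evaluations.** By Lemma 7(a), it suffices to bound the expected number of evaluations of $k$ in rounds with $d\,m_k(r-1)>\log r$. By Steps 1 and 2, we may restrict to rounds with $\zeta_r=1$.

The assumption on $d$ says that $(1-\kappa d)D_k>d$. Choose $\kappa'>\kappa$, $\varepsilon>0$ and $\theta\in(\theta_1,\theta_k)$ such that $I=KL(F_\theta,F_{\theta_1})$ satisfies
$$(1-\kappa'd)I>(1+\varepsilon)d.$$
Put $x=g'(\theta)$. Then $P(\bar X^{(1)}_{1:l}\ge x)\le e^{-lI}$.

Write $m=m_k(r-1)$. For large $r$, the inequality $dm>\log r$ gives
$$q_r<m,\qquad u_r\le\kappa'dm<m,\qquad ru_r\le e^{(1+\varepsilon)dm}.$$
So $k$ can be evaluated only through case (b). This requires one of the following.

1. $\bar X^{(k)}_{1:m}\le x$.
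2. $m\le M$, and configuration $1$ has a block with mean at least $x$, length in $((1-\kappa'd)m,m]$, and starting index at most $e^{(1+\varepsilon)dm}$.
3. $m>M$, and configuration $1$ has a block with mean at least $x$, length above $(r-1)/K-u_r$, and starting index at most $ru_r$.

Each value of $m$ precedes at most one evaluation of $k$. The first two cases therefore contribute at most
$$\sum_{m\ge1}\Big[P(\bar X^{(k)}_{1:m}\le x)+m\,e^{(1+\varepsilon)dm-(1-\kappa'd)Im}\Big]<\infty.$$
The probability of the third case is exponentially small in $r$, and so is summable. $\square$

### Proof of Proposition 3

Write $\beta(L)=b_{\lceil e^L\rceil}$ and $\Psi_d(L)=L+d\beta(L)$, so that $L_{j+1}=\Psi_d(L_j)$.

*Slow schedules.* Since $\beta$ is nondecreasing,
$$1\ge\int_{L_j}^{L_{j+1}}\frac{\mathrm dy}{d\,\beta(y)}\ge\frac{\beta(L_j)}{\beta(L_{j+1})}\ge1-\log\frac{\beta(L_{j+1})}{\beta(L_j)}.$$
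Summing over $j$ shows that $A_d(N)$ is within $1+\log b_N$ of
$$\frac1d\int_0^{\log N}\frac{\mathrm dy}{\beta(y)}=\frac1d\sum_{r\le N}\frac1{rb_r}+O(1).$$
This sum is of larger order than $\log\log N$, while $\log b_N=O(\log\log N)$.

*Critical schedules.* Here $L_{j+1}/L_j\to1+cd$, so $\log L_j\sim j\log(1+cd)$.

*Fast schedules.* Fix $d,d'$ and put $H(L)=h_{\lceil e^L\rceil}$. For some $C\ge1$ and all large $L$, both $\Psi_d(L)$ and $\Psi_{d'}(L)$ lie within a factor $C$ of $LH(L)$. Hence $L\ge\lambda L'$ with $\lambda\ge1$ and $L'$ large implies $\Psi_d(L)\ge\lambda C^{-2}\Psi_{d'}(L')$.

For any fixed $n$ and all large $L$, we also have $\Psi_d(L)\ge C^{2n}L$. It follows that $n+1$ steps of $\Psi_d$ from $L$ go at least as far as $n$ steps of $\Psi_{d'}$. Thus $A_d\le(1+1/n)A_{d'}+O(1)$, and by symmetry $A_d\sim A_{d'}$.

*The last three rows.* If $b_r\asymp(\log r)^a$ with $a>1$, then $\log L_{j+1}=a\log L_j+O(1)$. So $\log L_j\asymp a^j$, which gives the third row.

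If $b_r\asymp r^a$, take $x_j=L_j$ and $\Phi=\exp$. If $b_r\asymp\eta^r$, take $x_j=\tau_j$ and $\Phi=\exp\circ\exp$. In both cases, for some $C\ge1$ and all large $j$,
$$\Phi(x_j/C)\le x_{j+1}\le\Phi(Cx_j).$$
Since $\Phi(2y)\ge2C\,\Phi(y)$ for large $y$, this gives
$$2Cx_{j+1}\le\Phi(2Cx_j),\qquad\frac{x_{j+1}}{2C}\ge\Phi\Big(\frac{x_j}{2C}\Big).$$
Iterating, $\log^*\tau_j$ equals $j+O(1)$ in the first case and $2j+O(1)$ in the second. $\square$

### Proof of Theorem 5

For $x\ge1$ we have $\Pi(e^x)=e^x\Pi(x)$, and so $\sigma(e^x)=\sigma(x)+1$. Hence
$$\sum_{r\le N}\frac1{\Pi(r)}=\sigma(N)+O(1)=\log^*N+O(1).$$
Also $(\log\Pi)'(x)=O(1/x)$, so $\Pi(r+1)\sim\Pi(r)$. As $b_r\asymp\eta^r$, it follows that
$$V_N:=\sum_{r\le N}\frac{b_r}{\Pi(r)}\sim\frac{B_N}{\Pi(N)}.$$

*Lower bounds.* The bound on $R_N$ is part of Corollary 4. Summation by parts gives
$$R_N=\frac{\widetilde R_N}{b_N}+\sum_{r<N}\widetilde R_r\Big(\frac1{b_r}-\frac1{b_{r+1}}\Big),$$
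with nonnegative coefficients. If $\widetilde R_r\le\alpha V_r$ for all large $r$, then $R_N\le\alpha\sum_{r\le N}1/\Pi(r)+O(1)$. The bound on $R_N$ forces $\alpha\ge\Delta/2$.

*Upper bounds.* We have $\varphi'=(1+(1+\sigma)^{-2})/(2\Pi)\le1$. So round $r\ge2$ is full with probability $\varphi(r)-\varphi(r-1)\sim1/(2\Pi(r))$.

For large $r$, put $y=\log\log r$, $z=\log\log y$ and $s=\lfloor y^2\rfloor$. Then $\sigma(r)=\sigma(z)+4$, while
$$\sigma(s)\le\sigma(z+\log2)+2\le\sigma(z)+2+1/z.$$
Therefore
$$2(\varphi(r)-\varphi(s))\ge\Big(2-\frac1z\Big)\Big(1+\frac1{(1+\sigma(r))^2}\Big)\ge2,$$
where the last step uses $\sigma(r)\le4+\log z$.

So for every $U$ there is a full round in $(s,r]$. Its budget is at least $b_s$, which exceeds every power of $\log r$ for large $r$. By (2), the latest full round has a wrong winner with probability $O(r^{-2})$. An inferior configuration is thus evaluated in round $r$ with probability
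$$\varphi(r)-\varphi(r-1)+O(r^{-2}).$$
Summing with weights $1$ and with weights $b_r$ gives the two claims. $\square$

### Proof of Theorem 6

Part (b) and the slow case of (a) follow from Theorem 2 and Proposition 3, with $\kappa=c$ and $\kappa=0$ respectively.

For a fast schedule, Proposition 3 lets us choose $d_r\downarrow0$ so slowly that $A_{d_N}(N)\sim A_1(N)$. We use a deterministic exploration sequence, in the manner of Vakili et al. (2013). In round $r$, evaluate every $k$ with $d_rm_k(r-1)\le\log r$. If there is none, evaluate the configuration with the lowest overall mean.

By Lemma 7(a), each configuration receives at most $A_{d_N}(N)$ evaluations of the first kind. In a round of the second kind, all sample counts exceed $d_r^{-1}\log r$, so by (3) the choice is wrong with probability $O(r^{-2})$. Together with Corollary 4, this proves (a).

We turn to (c). Suppose that a policy has $\limsup R_N/R_N^*\le\lambda<\infty$ on every instance with two configurations. Fix an integer $n>2\lambda$ and a constant $C_0\ge1$ with
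$$C_0^{-1}\log(r+1)\le b_r\le C_0\log(r+1)\quad\text{for all }r.$$
Put $\varepsilon=1/(20n(C_0+4))$.

Let $\chi_b(y)=2^b(-y)^{b-1}e^{2y}/(b-1)!$ for $y<0$, and let it vanish otherwise. Then $\chi_b=\chi_1^{*b}$. A probability measure $\omega$ generates the family
$$f=\omega*\chi_1,\qquad g(\theta)=\log\int e^{\theta y}f(y)\,dy,\qquad f_\theta(y)=e^{\theta y-g(\theta)}f(y).$$
Let $Q_\omega$ be the law of the run when configurations $1$ and $2$ have densities $f_0$ and $f_{-1}$. Under $Q_\omega$, configuration $2$ is the better one.

Call $\omega$ *admissible* if it consists of

- a finite, nonempty set of atoms in $[0,\infty)$, and
- a density $v$ on $(-\infty,0)$ with $v(y)e^{-2y}$ bounded away from $0$ and $\infty$.

For a signed measure $\nu$, write $\|\nu\|_*=\int e^{3|y|/2}\,d|\nu|$.

**Lemma 8.** *For every admissible $\omega$ and every $\xi>0$, there are an admissible $\tilde\omega$ and an integer $N>1/\xi$ with*
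$$\|\tilde\omega-\omega\|_*<\xi,\qquad Q_{\tilde\omega}\big(n_1(N)\ge N/2\big)\ge N^{-1/3}.$$

The lemma implies (c). Starting from any admissible measure, apply it repeatedly to obtain $\omega_i$ and $N_i\to\infty$. The laws $f_0$ and $f_{-1}$ are continuous in total variation as functions of $\omega$ in the norm $\|\cdot\|_*$. Only finitely many samples matter by round $N_i$. We can therefore take the successive $\xi$ so small that $\omega_i$ converges in this norm to a probability measure $\omega_\infty$ with
$$Q_{\omega_\infty}\big(n_1(N_i)\ge N_i/2\big)\ge\tfrac12N_i^{-1/3}\quad\text{for all }i.$$
The family of $\omega_\infty$ is defined on $(-3/2,3/2)$, so this is a legitimate instance. Its regret at $N_i$ is at least a constant times $N_i^{2/3}$, which contradicts the assumption on the policy.

*Proof of Lemma 8.* Let $w$ be the largest atom of $\omega$. Below, $C\ge1$ denotes constants that depend only on $\omega$.

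**Step 1: a large divergence with a bounded gap.** A sample from $f_\theta$ is a draw from the tilt of $\omega$, minus an exponential variable of rate $\theta+2$. For $\theta\ge1$ this gives
$$g(\theta)=\theta w-\log\theta+O(1),\qquad0\le\theta(w-g'(\theta))\le1+1/\omega(\{w\}),$$
with the $O(1)$ uniform in $\theta$. Hence $D:=KL(f_\theta,f_0)=\theta g'(\theta)-g(\theta)=\log\theta+O(1)$. Since $f$ vanishes above $w$, we also have $f_\theta\le C\theta f_{-1}$.

Put
$$\gamma=\frac2n\log D,\qquad\delta=\frac{2C_0(w+1)e^{-\gamma}}\varepsilon.$$
Fix $\theta$ so large that
$$f_\theta\le\tfrac14e^{2D}f_{-1},\qquad D\ge40C_0,\qquad e^{-\gamma}\le\tfrac12,\qquad\frac\lambda{\log(1+cD)}<\frac1\gamma,\tag{4}$$
and so large that $\delta$ is as small as Steps 3–5 require. Those requirements involve only $\omega$ and $\varepsilon$. Let $P$ be the law of the run on the instance $(f_0,f_\theta)$.

**Step 2: the policy sometimes relies on a few small evaluations.** List the budgets of the evaluations of configuration $2$ in the first $N$ rounds as $\beta_1,\beta_2,\dots$, latest first. Let $E_N$ be the event
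$$\beta_i\le2C_0e^{-\gamma i}\log N\quad\text{for all }i.$$
We claim that $P(E_N)\ge(\log N)^{-2}$ for infinitely many $N$.

By the assumption on the policy, (4) and Fatou's lemma, $\liminf n_2(s)/\log\log s<1/\gamma$ with positive probability. On that event the sequence $\log\log(s+2)-\gamma n_2(s)$, $s\ge0$, is unbounded above. So it reaches a new maximum infinitely often.

Suppose that it reaches a new maximum at $s$, and that the $i$-th latest evaluation of configuration $2$ up to round $s$ occurred in round $r$. Comparing the values at $r-1$ and $s$ gives
$$\log(r+1)\le e^{-\gamma i}\log(s+2).$$
Hence, for $N\ge3$, a new maximum in $[N,2N)$ implies $E_N$. The Borel–Cantelli lemma along $N=2^j$ proves the claim.

From now on $N$ is such a value, taken sufficiently large. On $E_N$ we have $n_2(N)\le2C_0\log N$, and so $n_1(N)\ge N/2$.

**Step 3: a rare large loss with matched moments.** Moment matching is a standard device for lower bounds (Lepski et al., 1999; Cai and Low, 2011). Here it serves to hide an atom. Set
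$$J=\lceil\varepsilon\log N\rceil,\qquad x=\delta\varepsilon\log N\le\delta J,\qquad p=e^{-(C_0+4)J}.$$
With $P_j$ the Legendre polynomials, define
$$\rho(y)=\frac1x\sum_{j<J}(2j+1)P_j(3)P_j(1+2y/x)\ \text{ on }[-x,0],\qquad\nu=\delta_x-\rho(y)\,dy,$$
where $\delta_x$ is the unit mass at $x$. By orthogonality, $\nu$ annihilates every polynomial of degree below $J$. In particular its total mass is zero.

We have $|P_j|\le1$ on $[-1,1]$ and $0<P_j(3)\le(3+\sqrt8)^j$. So $|\rho|\le J^26^J/x$, and for large $N$ both $\sup|\rho|$ and $|\nu|(\mathbb R)$ are at most $e^{2J}$.

Put $\tilde\omega=\omega+p\nu$, and let $\tilde f_\theta$ be its family. If $\delta\le1/2$, then $\|p\nu\|_*$ and $\sup_yp|\rho(y)|e^{-2y}$ are at most $pe^{3J}$, which tends to zero. For large $N$, therefore, $\tilde\omega$ is admissible, $\|\tilde\omega-\omega\|_*<\xi$, and
$$\tilde\omega\ge\tfrac12\omega+p\delta_x,\qquad\int e^{-y}\tilde f\le2\int e^{-y}f.\tag{5}$$

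**Step 4: the averages of configuration 1 do not reveal the change.** Telescoping gives
$$\tilde f^{*b}-f^{*b}=p\,\nu*\chi_b*\sum_{l<b}\tilde\omega^{*l}*\omega^{*(b-1-l)}.$$
Hence $\|\tilde f^{*b}-f^{*b}\|_1\le bp\,\|\nu*\chi_b\|_1$.

At most $e^{C_0(J+1)}$ rounds have $b_r\le J+1$. Their total contribution is at most
$$e^{C_0(J+1)}(J+1)\,p\,e^{2J}=O(Je^{-2J}).$$

For $b\ge J+2$, the identity $\chi_b'=2(\chi_b-\chi_{b-1})$ gives $\|\chi_b^{(J)}\|_1\le4^J$. Expand $\chi_b(\cdot-y)$ in $y$ by Taylor's formula with integral remainder. The polynomial part is annihilated by $\nu$, so
$$\|\nu*\chi_b\|_1\le e^{2J}\frac{(4x)^J}{J!}\le(4e^3\delta)^J\le N^{-2},$$
provided that $4e^3\delta\le e^{-2/\varepsilon}$.

Altogether $\sum_{r\le N}\|\tilde f^{*b_r}-f^{*b_r}\|_1=o((\log N)^{-2})$. Let $\tilde P$ be the law of the run when the configurations have densities $(\tilde f_0,f_\theta)$. The policy sees only averages, so coupling them round by round gives
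$$\tilde P(E_N)\ge\tfrac12(\log N)^{-2}.\tag{6}$$

**Step 5: one large loss explains a small evaluation.** Write $\psi=\tilde f_{-1}$. By (5),
$$\psi\ge\tfrac14f_{-1},\qquad\psi(y)\ge C^{-1}pe^{-2x}e^y\quad\text{for }y<x.$$
The first bound and (4) give, for every $\beta$,
$$f_\theta^{*\beta}\le e^{2D\beta}\,\psi^{*\beta}.\tag{7}$$

Now let $\beta\le x/(w+1)$. Since $f\le2$ and $f$ vanishes above $w$, we have $f_\theta(y)\le C_\theta e^y$, with $C_\theta$ independent of $N$. Convexity of $g$ gives $\int e^{-y}f_\theta=e^{g(\theta-1)-g(\theta)}\le e^{g(-1)}$. Thus
$$f_\theta^{*\beta}(s)\le C_\theta C^\beta e^s,$$
and this density vanishes for $s\ge\beta w$.

For $s<\beta w$, bound $\psi^{*\beta}(s)$ from below by restricting $\beta-1$ of the summands to $[-1,0]$. This interval has $\psi$-mass at least $1/C$. The remaining summand then lies in $[s,x)$, so
$$\psi^{*\beta}(s)\ge C^{-\beta}pe^{-2x}e^s.$$
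Since $\beta\le x\le\delta J$, for small $\delta$ and large $N$ we obtain
$$f_\theta^{*\beta}\le C_\theta(Ce)^{2\delta J}p^{-1}\psi^{*\beta}\le p^{-2}\,\psi^{*\beta}.\tag{8}$$

On $E_N$, every budget $\beta_i$ is at most $x/(w+1)$. Apply (8) to the latest $n$ evaluations of configuration $2$. Apply (7) to the earlier ones, whose budgets sum to at most
$$2C_0e^{-\gamma n}\log N=2C_0D^{-2}\log N.$$
The policy and the law of configuration $1$ are the same under $\tilde P$ and $Q_{\tilde\omega}$. On $E_N$, the likelihood ratio of the two histories is therefore at most
$$p^{-2n}N^{4C_0/D}=O(N^{1/5}).$$
Together with (6), this gives $Q_{\tilde\omega}(E_N)\ge N^{-1/3}$ for large $N$. This proves the lemma and the theorem. $\square$
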